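# Presidential Debates with Two-Sided Private Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Klunover and Morgan (2020) show that a privately informed challenger never refuses to debate an incumbent of known quality. We study their game of simultaneous announcements and win-or-lose debates when both candidates privately know their independent qualities, under a standard restriction on the voter's beliefs. We find a necessary and sufficient condition on the quality distributions for one candidate to accept with probability one in every equilibrium, whatever the contest success function and the distribution of the electoral shock. Under this condition we list all equilibria. The condition holds when the incumbent's quality is known and when both distributions are log-concave, but fails for identical gamma distributions with shape below one. For log-concave qualities and a unimodal shock, one candidate also always accepts in debates whose outcome is a monotone signal of the quality difference. If, in addition, all distributions are symmetric, only the front-runner can refuse.

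## 1. Introduction

A debate needs the consent of both candidates, and voters draw conclusions when consent is withheld. In Sierra Leone, only a quarter of parliamentary candidates volunteer to debate in private, and participation rises sharply when their choices are publicized (Casey and Glennerster, 2024). In Liberia, the electoral effects of debates depend on which candidates select into them (Bowles and Larreguy, 2025). In low-information races like these, the voter may know little about either candidate.

Klunover and Morgan (2020), henceforth KM, model the decision to debate when only the challenger has private information. Their main result (their Proposition 1) is that the challenger always accepts, so the incumbent alone decides whether there is a debate. The reason is that the weakest challenger who accepts is thought better of after a defeat than after a refusal. KM note that the incumbent need not in fact be the better known candidate.

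We ask two questions: 1) When both candidates are privately informed, is it still true that one of them always accepts? and 2) If so, what do the equilibria look like?

KM's argument does not answer these questions. With two unknown qualities, a defeat lowers the loser's reputation and also raises the winner's. A weak candidate may therefore do better by refusing than by losing, and this may be true of both candidates at once.

We keep KM's simultaneous announcements and assume that qualities are independent. Off the equilibrium path, acceptance is taken to be better news than refusal, and an unexpected acceptance is attributed to the highest type if there is one. The results are as follows.

First, for win-or-lose debates, we give an exact condition on the two quality distributions under which one candidate always accepts, for every contest success function and every shock distribution (Proposition 1). When it holds, all equilibria are read off two functions of one variable. When it fails, there is a game in which both candidates refuse with positive probability.

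Second, the condition holds whenever both distributions have nonincreasing mean residual life, and hence whenever both are log-concave. The exponential distribution is on the boundary (Proposition 2).

Third, KM's unique equilibrium is a special case, and it survives when the incumbent's quality is confined to a small interval (Corollary 1). Beyond that, announcements can be informative and equilibrium need not be unique.

Fourth, we allow any number of debate outcomes, provided that the outcome is a monotone signal of the quality difference, qualities are log-concave and the shock is unimodal. One candidate again always accepts. With symmetric distributions, only the candidate with the higher mean quality can refuse, and equal means guarantee a debate (Proposition 3).

Section 2 sets out the model, section 3 contains the main results, section 4 treats debates with many outcomes, and section 5 concludes.

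**Review of the literature**

The model and the comparison between losing and refusing are due to KM. Their result is a form of the unraveling of Grossman (1981) and Milgrom (1981). We know of no earlier solution of the model with two informed candidates.

The closest other work concerns voluntary testing of a single agent (Harbaugh and Rasmusen, 2018; Kartik et al., 2021). Our cutoff analysis and our treatment of unexpected actions follow Kartik et al. (2021). The likelihood-ratio comparison in Lemma 3i is the idea behind their "undershooting" result. In those papers a test concerns one agent, whereas a debate concerns two rivals who each hold a veto. Kartik et al. (2026) study constant-sum games with two informed players and type-independent payoffs. Our game is constant-sum, but types affect payoffs through the debate.

Proposition 2i uses a bound from reliability theory on the mean life of a series system (Marshall and Proschan, 1970). We include its short proof. What is new here is its connection to the participation game, together with the exact condition and the resulting characterization.

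## 2. The Model

The challenger privately knows her quality $x\sim F$, and the incumbent knows hers, $y\sim H$. The qualities are independent, with finite means $\bar x$ and $\bar y$. The distribution $F$ is atomless and its support is an interval in $[0,\infty)$. Either $H$ has the same properties (the incumbent is *private*), or it is a point mass at $q_I>0$ (she is *known*). The endpoints of the supports are $x_0,x_1$ and $y_0,y_1$, where $x_1$ and $y_1$ may be infinite.

Each candidate announces P (participate) or NP. If both announce P, a debate is held and the challenger wins it with probability $\theta(x,y)$. The function $\theta$ is continuous on the product of the supports, except possibly at $(0,0)$, and for $x,y>0$:

(1) $0<\theta<1$; $\theta$ is strictly increasing in $x$ and strictly decreasing in $y$; $\theta\to1$ as $x\to\infty$; and $\theta\to0$ as $y\to\infty$.

Each limit is required only if the relevant support is unbounded. We call such a $\theta$ *admissible*. KM take the incumbent to be known and $F$ to be a distribution on $[0,\infty)$. They also assume that $\theta$ is concave in $x$ and vanishes at $x=0$, which we do not.

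### 2.1 The voter

The voter sees the announcements and the winner of the debate, if there is one. Call her expectation of $z=x-y$ the challenger's *lead*. She elects the challenger if the lead exceeds an independent shock $\varepsilon$. The distribution function $G$ of $\varepsilon$ is continuous and strictly increasing on $\mathbb R$. A lead of $m$ thus gives the challenger a winning probability of $G(m)$.

After the announcements, the voter regards the qualities as independent, and her belief about a candidate depends only on that candidate's announcement. Each belief is a distribution on the relevant support with finite mean, and it follows Bayes' rule where possible. Beliefs after P put no mass on zero. The debate's outcome is then processed by Bayes' rule. We impose one restriction:

**(R)** *For a privately informed candidate, expected quality is strictly higher after P than after NP. If she announces P with probability zero and has a highest possible quality, then P is attributed to that quality.*

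This follows the logic of divinity refinements (Banks and Sobel, 1987), since stronger types gain weakly more from accepting. It replaces KM's assumption that deviations truncate the prior. KM also let the voter ignore the challenger's announcement when the incumbent refuses. We do not, because that would violate Bayes' rule when the announcement is informative. The proof of Lemma 1 shows that (R) eliminates no equilibrium outcome in which a debate has positive probability.

### 2.2 Timeline

1. Each candidate learns her quality.
2. The candidates make their announcements simultaneously.
3. The debate takes place if both have announced P.
4. The shock is realized and the voter decides.

### 2.3 Candidates

Each candidate maximizes her probability of being elected and may randomize. Let $\alpha$ and $\beta$ be the ex ante probabilities that the challenger and the incumbent refuse. Let $x^P,x^N,y^P,y^N$ be the expected qualities after each announcement, and let $\mu$ and $\nu$ be the beliefs about $x$ and $y$ after P.

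Taking expectations under $\mu\times\nu$, put $t=E\theta\in(0,1)$. The leads after the challenger wins and loses the debate are

$$m_w=\frac{E[z\theta]}{t},\qquad m_l=\frac{E[z(1-\theta)]}{1-t}.$$

Define

$$p_C(x)=\int\theta(x,y)\,d\nu(y),\qquad p_I(y)=\int\theta(x,y)\,d\mu(x),\qquad D(p)=pG(m_w)+(1-p)G(m_l).$$

The gains from announcing P rather than NP are

(2) $g_C(x)=(1-\beta)\big[D(p_C(x))-G(x^N-y^P)\big]+\beta\big[G(x^P-y^N)-G(x^N-y^N)\big]$,

(3) $g_I(y)=(1-\alpha)\big[G(x^P-y^N)-D(p_I(y))\big]+\alpha\big[G(x^N-y^N)-G(x^N-y^P)\big]$.

An *equilibrium* consists of strategies and beliefs as above, satisfying (R), such that almost every type acts optimally. We identify equilibria whose strategies agree almost surely.

## 3. Results

### 3.1 Cutoff participation

Fix $(\alpha,\beta)\in[0,1)^2$ and let $a$ and $b$ be the corresponding quantiles of $F$ and $H$. Suppose that the types above these cutoffs accept. Put

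$$x^+=E[x\mid x\ge a],\qquad x^-=E[x\mid x\le a],$$

with $a=x^-=x_0$ when $\alpha=0$, and define $y^+,y^-$ likewise. For a known incumbent, $b=y^+=y^-=q_I$. The reputational rewards for accepting are

$$A=x^+-x^->0,\qquad B=y^+-y^-\ge0.$$

The leads when only the challenger refuses, when both refuse, and when only the incumbent refuses are

$$r_C=x^--y^+,\qquad r_0=x^--y^-,\qquad r_I=x^+-y^-.$$

Let $\mu$ and $\nu$ be the priors conditioned on $x\ge a$ and $y\ge b$. The challenger's probability of election after a debate is $U=D(p_C(a))$ if she is of the cutoff type. It is $V=D(p_I(b))$ if the incumbent is of the cutoff type. When the rival accepts, the cutoff types' gains from accepting are

$$\Delta_C(\alpha,\beta)=U-G(r_C),\qquad \Delta_I(\alpha,\beta)=G(r_I)-V.$$

Their total gains are

(4) $\Gamma_C=(1-\beta)\Delta_C+\beta\,[G(r_I)-G(r_0)],\qquad \Gamma_I=(1-\alpha)\Delta_I+\alpha\,[G(r_0)-G(r_C)]$.

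All these functions are determined by the primitives. Write $\Delta_C(1,0)=\lim_{\alpha\uparrow1}\Delta_C(\alpha,0)$ and $\Delta_I(0,1)=\lim_{\beta\uparrow1}\Delta_I(0,\beta)$.

***Lemma 1*** *In equilibrium, every privately informed candidate uses a cutoff, so an equilibrium is described by $(\alpha,\beta)$. Furthermore:*

*(i) A pair in $[0,1)^2$ is an equilibrium iff $\Gamma_C\ge0$, with equality if $\alpha>0$, and $\Gamma_I\ge0$, with equality if $\beta>0$.*

*(ii) The two limits exist. The pair $(1,0)$ is an equilibrium iff $\Delta_C(1,0)\le0$, and $(0,1)$ is an equilibrium iff $\Delta_I(0,1)\le0$. No other pair with a coordinate equal to 1 is an equilibrium.*

Proofs are collected in the appendix.

### 3.2 Equilibrium

Our condition involves only $F$ and $H$. Among the pairs of candidates who accept, rank the quality differences and take the top fraction $A/(A+B)$. Their average must not exceed the lead that follows a refusal by the incumbent.

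**Condition (T)** *For every $(\alpha,\beta)\in[0,1)^2$ with $B>0$, under $\mu\times\nu$,*

$$E[z\mid z\ge c]\le r_I,\qquad\text{where } c \text{ solves }\ \Pr(z\ge c)=\frac{A}{A+B}.$$

For a known incumbent $B=0$, so (T) holds for every $F$.

***Lemma 2*** *Under (T), for every admissible $\theta$ and every $(\alpha,\beta)\in[0,1)^2$, we have $m_l>r_C$ or $m_w<r_I$. If the incumbent is known, then $m_l>r_C$.*

That is, at least one candidate would rather lose the debate than refuse it. Defeat can be very damaging to the challenger only if she is expected to win, and very damaging to the incumbent only if the challenger is expected to lose. Condition (T) ensures that these two requirements are incompatible.

***Proposition 1***

*(i) An equilibrium exists for all $F$, $H$, admissible $\theta$ and $G$.*

*(ii) Suppose that (T) holds. Then for every admissible $\theta$ and every $G$, at least one candidate accepts with probability one in every equilibrium. The equilibria are exactly the following:*

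- *(a) $(0,0)$, if $\Delta_C(0,0)\ge0$ and $\Delta_I(0,0)\ge0$;*
- *(b) $(0,\beta)$ for each $\beta\in(0,1)$ with $\Delta_I(0,\beta)=0$, and $(0,1)$ if $\Delta_I(0,1)\le0$;*
- *(c) $(\alpha,0)$ for each $\alpha\in(0,1)$ with $\Delta_C(\alpha,0)=0$, and $(1,0)$ if $\Delta_C(1,0)\le0$.*

*(iii) If (T) fails, there are an admissible $\theta$ and a $G$ for which some equilibrium has $0<\alpha<1$ and $0<\beta<1$.*

Condition (T) is thus necessary and sufficient for the decision to rest with a single candidate in every game with qualities $F$ and $H$. In cases (b) and (c), only that candidate's incentives need to be checked. Her rival's willingness to accept is automatic.

The next result shows which distributions satisfy (T). The *mean residual life* of $F$ is $e(s)=E[x-s\mid x>s]$ for $s\in[x_0,x_1)$. It is nonincreasing whenever $F$ has a log-concave density (Bagnoli and Bergstrom, 2005).

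***Proposition 2***

*(i) If $F$ and $H$ have nonincreasing mean residual life, then (T) holds.*

*(ii) Let $F=H$, with $x_0=0$ and $E|x-y|>\bar x$, and let $\theta=x^\rho/(x^\rho+y^\rho)$. For all sufficiently large $\rho$, and every $G$ symmetric about zero, $(0,0)$ is not an equilibrium and there is an equilibrium with $\alpha=\beta\in(0,1)$.*

*(iii) Identical gamma distributions with shape $k$ satisfy (T) iff $k\ge1$. Part (ii) applies to them for every $k<1$, and its conclusion holds with $\rho=1$ for $k<1/2$.*

The inequality in part (ii) says that the Gini coefficient of quality exceeds one half. With so much dispersion, a victory suggests that the winner is exceptional, and weak types on both sides avoid giving their rival the opportunity. The case $\rho=1$ satisfies all of KM's assumptions on $\theta$. Mutual refusal therefore arises from their model merely by making the incumbent's quality private.

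### 3.3 Information analysis

Let $W(q_I)$ be the challenger's ex ante probability of election when all her types debate an incumbent known to have quality $q_I$. This is the quantity KM denote by $EG|D_m$.

***Corollary 1*** *Fix $F$, $G$ and a $\theta$ that is admissible for $y$ in a neighborhood of $q_I>0$. Suppose that $W(q_I)\ne G(\bar x-q_I)$. There is $\eta>0$ such that the equilibrium is unique for every $H$ supported in $[q_I-\eta,q_I+\eta]$. The challenger always accepts. The incumbent always accepts if $W(q_I)<G(\bar x-q_I)$, and always refuses otherwise.*

Taking $H$ to be the point mass at $q_I$ gives the conclusion of KM's Proposition 1, with mixed strategies allowed and without concavity of $\theta$. The size of $\eta$ depends on $\theta$ and $G$, and this is unavoidable:

***Corollary 2*** *Given $F$ and $H$, announcements are uninformative in every equilibrium, for every admissible $\theta$ and every $G$, iff the incumbent is known.*

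## 4. Debates with more than two outcomes

Voters may also see a draw, or a margin of victory. In this section both candidates are private and have log-concave densities $f$ and $h$. The debate produces an outcome $s\in S$, where $S$ is either $\mathbb R$ or a finite subset of $\mathbb R$ with at least two elements.

The outcome has density or mass function $\ell(s\mid z)>0$, which for each $s$ is bounded and continuous in $z=x-y$. It satisfies the strict monotone likelihood ratio property (MLRP): $\ell(s'\mid z)/\ell(s\mid z)$ is strictly increasing in $z$ whenever $s'>s$. The shock is *unimodal*: $G$ is convex below some point $\varepsilon_0$ and concave above it.

The lead after the debate is $m(s)=E[z\mid s]$, computed under $\mu\times\nu$. Accordingly,

$$U=E[G(m(s))\mid x=a],\qquad V=E[G(m(s))\mid y=b].$$

All other definitions are unchanged.

Call the environment *symmetric* if $f$ and $h$ are symmetric about their respective means, $G$ is symmetric about zero, $S=-S$, and $\ell(-s\mid -z)=\ell(s\mid z)$. The two quality distributions may differ in mean, spread and shape.

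Let $M(s)=E[z\mid s,\,y=b]$ be the lead that would result if $x\sim\mu$ and the incumbent were known to have quality $b$.

***Lemma 3***

*(i) If $\mu$ and $\nu$ are the priors conditioned on $x\ge a$ and $y\ge b$, then $m(s)\le M(s)$ for every $s$.*

*(ii) Suppose the environment is symmetric and $\mu=F$, and put $\delta=\bar x-b$. Then $E[G(M(s))\mid y=b]$ is at most $G(\delta)$ if $\delta\ge0$, and is strictly below $1/2$ if $\delta<0$.*

***Proposition 3*** *Under the assumptions of this section:*

*(i) At least one candidate accepts with probability one in every equilibrium.*

*(ii) In a symmetric environment, a candidate refuses with positive probability only if her expected quality given refusal strictly exceeds her rival's mean quality. In particular, the candidate with the lower mean always accepts. If the means are equal, the unique equilibrium is that both always accept.*

A candidate in a symmetric environment thus refuses only if she is still ahead after the voter has held the refusal against her.

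**Example.** Uniqueness cannot be added to Proposition 1, even for uniform qualities. Let $x$ be uniform on $[0,8]$ and $y$ uniform on $[3,7]$. Let $\theta=1/(1+e^{-Kz})$ and let $\varepsilon$ be normal with mean zero. This satisfies (T), and it is a symmetric environment with $S=\{-1,1\}$.

Lemma 3 and its counterpart for the challenger give $\Delta_I(0,0)\ge0$ and $\Delta_C(0,0)\ge0$. At $\beta=1/2$ we have $b=5$ and $r_I=0$, so Lemma 3 also gives $\Delta_I(0,1/2)>0$.

Against an incumbent believed to have quality 7, $m_w\to1/2$ as $K\to\infty$. Fix $K$ so that $m_w>0$. Then $\Delta_I(0,1)\le G(-1)-p_I(7)/2$, which is negative if the variance of $\varepsilon$ is small. By continuity and Proposition 1, there are at least three equilibria: a certain debate, no debate, and one in which only the stronger incumbents accept.

## 5. Conclusion

With a known incumbent, the challenger never refuses to debate. With two independently and privately informed candidates who announce simultaneously, the corresponding statement is that one of the two never refuses. For win-or-lose debates, condition (T) determines exactly when this holds for all contest success functions and shock distributions. Log-concavity is sufficient, while sufficiently dispersed qualities lead to refusals on both sides. Uniqueness and uninformative announcements survive a small amount of private information on the incumbent's side, but not an arbitrary amount. We have not treated correlated qualities or sequential announcements.

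## Appendix

**Proof of Lemma 1:** By (1), $p_C$ is continuous and strictly increasing, and $p_I$ is continuous and strictly decreasing. Under $\mu\times\nu$,

$$\operatorname{Cov}(z,\theta)=\operatorname{Cov}(x,p_C(x))-\operatorname{Cov}(y,p_I(y))\ge0.$$

Hence

(5) $m_l\le x^P-y^P\le m_w$,

with strict inequalities if $\mu$ or $\nu$ is nondegenerate. It follows that $g_C$ and $g_I$ are continuous and nondecreasing.

The functions of $(\alpha,\beta)$ in section 3.1 are continuous on $[0,1)^2$. Indeed, the quantile functions are continuous because the supports are intervals. Each expectation can be written as an integral over a range of quantiles, and dominated convergence applies.

(i) If $\alpha,\beta<1$, then $\mu$ is atomless, so $m_w>m_l$. The gain of each privately informed candidate is then strictly increasing, and she uses a cutoff.

If $\alpha>0$, Bayes' rule gives $x^N=x^-$, and the cutoff type is indifferent, so $\Gamma_C=0$. If $\alpha=0$, optimality requires $g_C(x_0)\ge0$. Since (2) is decreasing in $x^N\ge x_0$, this implies $\Gamma_C\ge0$. Note that $y^N$ enters (2) only when $\beta>0$, in which case $y^N=y^-$. The argument for a private incumbent is the same. A known incumbent's gain is exactly $\Gamma_I$. None of this uses (R).

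Conversely, suppose the stated conditions hold. Use cutoff strategies, and attribute an unexpected NP to the lowest type. These beliefs satisfy (R), and all types act optimally by monotonicity of the gains.

(ii) If $\beta=1$, then (R) gives $g_C>0$, so $\alpha=0$. In the same way, $\alpha=1$ implies $\beta=0$ when the incumbent is private.

Suppose $\alpha=1$, so that $\beta<1$ and $x^N=\bar x<x^P$. If $x_1=\infty$, then $p_C(x)\to1$ as $x\to\infty$. By (5), the first bracket in (2) tends to $G(m_w)-G(x^N-y^P)>0$. The second bracket is positive, so high types deviate. If $x_1<\infty$ and the incumbent is known, then $m_w=m_l=x_1-q_I$, and all types deviate. Thus $\alpha=1$ requires $x_1<\infty$, a private incumbent, and $\beta=0$.

Now consider $\Delta_C(\alpha,0)$ as $\alpha\uparrow1$, noting that $x^-\to\bar x$.

- If $x_1=\infty$, then $U\ge p_C(a)G(x^+-\bar y)\to1$, so the limit is $1-G(\bar x-\bar y)>0$.
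- If $x_1<\infty$, then $\mu$ tends to the point mass at $x_1$. The limit is therefore $g_C(x_1)$, evaluated at $(1,0)$ under the belief prescribed by (R). For a known incumbent this is positive.

In the remaining case, with $x_1<\infty$ and a private incumbent, refusal is optimal for all challengers iff $g_C(x_1)\le0$. The incumbent strictly prefers P when her unexpected NP is attributed to $y_0$. This proves the claim for $(1,0)$.

For a private incumbent, the claim for $(0,1)$ follows by exchanging the candidates' roles. For a known incumbent, $\Delta_I(0,\beta)=G(\bar x-q_I)-W(q_I)$ for all $\beta$. This is her gain from accepting when $\alpha=0$, and the claim follows. QED

**Proof of Lemma 2:** If the incumbent is known, then $m_l>a-q_I\ge r_C$, because $x>a$ almost surely under $\mu$.

Otherwise $B>0$. Put $\tau=A/(A+B)$. Since $z$ is atomless, we can choose $c$ with $\Pr(z\ge c)=\tau$. Let $T=E[z\mid z\ge c]$ and $L=E[z\mid z<c]$, so that $L<c<T$. We have $r_I=Ez+B$, $r_C=Ez-A$ and $\tau B=(1-\tau)A$. Therefore

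(6) $\tau(T-r_I)+(1-\tau)(L-r_C)=0$.

Condition (T) says that $T\le r_I$, and so $L\ge r_C$.

Since $0<\theta<1$ and $z\ne c$ almost surely,

$$t(m_w-c)=E[(z-c)\theta]<E\max\{z-c,0\}=\tau(T-c),$$

$$(1-t)(c-m_l)=E[(c-z)(1-\theta)]<E\max\{c-z,0\}=(1-\tau)(c-L).$$

If $m_w\ge r_I$, then $m_w\ge T$, and the first line gives $t<\tau$. If $m_l\le r_C$, then $m_l\le L$, and the second line gives $t>\tau$. The two cannot both hold. QED

**Proof of Proposition 1i:** If the incumbent is known, Lemma 2 gives $\Delta_C(0,0)>0$, and $\Delta_I(0,\beta)$ is constant in $\beta$. By Lemma 1, either $(0,0)$ or $(0,1)$ is an equilibrium.

Suppose she is private. The function $A$ is continuous and positive on $[0,1)$, and tends to $x_1-\bar x\in(0,\infty]$ as $\alpha\uparrow1$. It is therefore bounded away from zero. Also $r_0\in[x_0-\bar y,\bar x-y_0]$ and $r_I=r_0+A$. Hence there is $\kappa>0$ with $G(r_I)-G(r_0)\ge\kappa$ for all $(\alpha,\beta)$, and

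(7) $\Gamma_C\ge-(1-\beta)+\beta\kappa$.

The analogous bound holds for $\Gamma_I$.

For $n\ge2$, consider the map sending $(\alpha,\beta)$ to the projection of $(\alpha-\Gamma_C,\beta-\Gamma_I)$ onto $[0,1-1/n]^2$. By Brouwer's theorem it has a fixed point $(\alpha_n,\beta_n)$. At this point, each gain is nonnegative if the corresponding coordinate is 0, zero if it is interior, and nonpositive if it is $1-1/n$.

If both coordinates are below $1-1/n$ for some $n$, Lemma 1i gives an equilibrium. Otherwise one coordinate, say $\beta_n$, equals $1-1/n$ for infinitely many $n$. For large such $n$, (7) gives $\Gamma_C>0$, so $\alpha_n=0$ and $\Delta_I(0,\beta_n)\le0$. Hence $\Delta_I(0,1)\le0$, and $(0,1)$ is an equilibrium. The other case is symmetric. QED

**Proof of Proposition 1ii:** Since $U\ge G(m_l)$ and $V\le G(m_w)$, Lemma 2 gives

(8) $\max\{\Delta_C,\Delta_I\}>0$ on $[0,1)^2$.

The bracketed terms in (4) are nonnegative, so $\Gamma_C$ and $\Gamma_I$ cannot both vanish. By Lemma 1, no equilibrium has both $\alpha>0$ and $\beta>0$.

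Case (a) and the statements about $(0,1)$ and $(1,0)$ are in Lemma 1. For $0<\beta<1$, the pair $(0,\beta)$ is an equilibrium iff $\Delta_I(0,\beta)=0$ and $\Gamma_C(0,\beta)\ge0$. By (8), the first condition implies $\Delta_C(0,\beta)>0$, and hence implies the second. The argument for $(\alpha,0)$ is the same. QED

**Proof of Proposition 1iii:** Choose $(\alpha,\beta)$ at which (T) fails. Then $B>0$ and $T>r_I$, and (6) gives $L<r_C$.

The function $\theta=1/(1+e^{-K(z-c)})$ is admissible. By dominated convergence, $m_w\to T$ and $m_l\to L$ as $K\to\infty$. Fix $K$ so large that

(9) $m_l<r_C<r_0<r_I<m_w$.

By continuity, we can move $(\alpha,\beta)$ into $(0,1)^2$ while preserving (9).

By (1), $p_C(a)<t<p_I(b)$. Let $\Lambda$ be the affine function with

$$\Lambda(p_C(a))=-\frac1{1-\beta},\qquad \Lambda(p_I(b))=\frac1{1-\alpha}.$$

It is increasing, so $\Lambda(0)<-1$ and $\Lambda(1)>1$. For small $\gamma>0$, there is a continuous, strictly increasing distribution function $G$ whose values at the five points in (9) are

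$$\tfrac12+\gamma\Lambda(0),\quad\tfrac12-\gamma,\quad\tfrac12,\quad\tfrac12+\gamma,\quad\tfrac12+\gamma\Lambda(1).$$

Then $D(p)=\tfrac12+\gamma\Lambda(p)$, and (4) gives

$$\Gamma_C=\gamma\big[(1-\beta)(\Lambda(p_C(a))+1)+\beta\big]=0,\qquad \Gamma_I=\gamma\big[(1-\alpha)(1-\Lambda(p_I(b)))+\alpha\big]=0.$$

By Lemma 1i, $(\alpha,\beta)$ is an equilibrium. QED

**Proof of Proposition 2i:** Fix $(\alpha,\beta)$ with $B>0$. Under $\mu\times\nu$, the variables $X=x-x^-$ and $Y=y-y^-$ are independent and nonnegative, with means $A$ and $B$.

For $s\ge0$ with $\Pr(X>s)>0$, we have $E[X-s\mid X>s]\le A$. Indeed, if $x^-+s\le a$, the left side equals $A-s$. Otherwise it equals $e(x^-+s)\le e(a)=x^+-a\le A$.

Write $S_X(s)=\Pr(X>s)$ and $J_X(s)=\int_s^\infty S_X$. We have shown that $J_X\le AS_X$, and likewise $J_Y\le BS_Y$. Integrating the derivative of $J_XJ_Y$ gives the Marshall–Proschan bound:

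(10) $AB=\int_0^\infty(S_XJ_Y+S_YJ_X)\le(A+B)\int_0^\infty S_XS_Y=(A+B)\,E\min\{X,Y\}$.

Since $z-r_0=X-Y$,

$$\tau(T-r_0)\le E\max\{X-Y,0\}=A-E\min\{X,Y\}\le\frac{A^2}{A+B}=\tau A.$$

Thus $T\le r_0+A=r_I$. QED

**Proof of Proposition 2ii:** When $\alpha=\beta$, symmetry gives $m_l=-m_w$, $V=1-U$, $r_C=-r_I$ and $r_0=0$. Hence $\Gamma_C=\Gamma_I$.

At $(0,0)$ the cutoff type has quality zero and loses surely, so

$$\Gamma_C(0,0)=G(-m_w)-G(-\bar x).$$

Here $m_w=2E[z\theta]$, which tends to $E|x-y|>\bar x$ as $\rho\to\infty$. For large $\rho$, chosen independently of $G$, we therefore have $\Gamma_C(0,0)<0$, and $(0,0)$ is not an equilibrium.

By (7), $\Gamma_C(\alpha,\alpha)>0$ for $\alpha$ near 1. It therefore vanishes at some $\alpha\in(0,1)$, which gives an equilibrium by Lemma 1i. QED

**Proof of Proposition 2iii:** For $k\ge1$ the gamma density is log-concave, and part (i) applies.

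For $k<1$ its hazard rate is strictly decreasing, so $e(s)>\bar x$ for $s>0$. At $\alpha=\beta=0$, the inequality in (10) is then strictly reversed, which gives $E\min\{x,y\}<\bar x/2$. Thus

$$E|x-y|=2\bar x-2E\min\{x,y\}>\bar x.$$

Part (ii) applies, and (T) fails by Proposition 1ii.

Finally, let $\rho=1$ and normalize the scale to one. Then $\theta=x/(x+y)$ has the Beta$(k,k)$ distribution and is independent of $x+y$. Since $z=(x+y)(2\theta-1)$,

$$m_w=2\cdot2k\cdot E[(2\theta-1)\theta]=8k\operatorname{Var}\theta=\frac{2k}{2k+1}.$$

This exceeds $\bar x=k$ when $k<1/2$, which is all that the proof of part (ii) requires. QED

**Proof of Corollary 1:** Let $H_n$ be supported within $\eta_n\to0$ of $q_I$, and let $(\alpha_n,\beta_n)$ be any equilibrium for $H_n$. It suffices to show that this equilibrium has the stated form for all large $n$, since existence follows from Proposition 1i.

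Suppose $\alpha_n>0$ along a subsequence. Then $\beta_n<1$. Some type refuses, so the first bracket in (2) is nonpositive for that type. This implies $m_l\le x^N-y^P$. Writing $\xi_n$ for the challenger's expected quality after a defeat, we obtain

(11) $\xi_n-x^N\le2\eta_n$.

Pass to a further subsequence with $\alpha_n\to\alpha^*$.

If $\alpha^*>0$, use $\xi_n-x^N\ge a-x^-$, reading the right side as $x_1-\bar x$ when $\alpha_n=1$. The function $a-x^-$ is continuous and positive on $(0,1)$ and has a positive, possibly infinite, limit at 1. This contradicts (11).

If $\alpha^*=0$, then $x^N\to x_0$, while dominated convergence gives

$$\xi_n\to\frac{E[x(1-\theta(x,q_I))]}{E[1-\theta(x,q_I)]}>x_0.$$

This also contradicts (11).

Hence $\alpha_n=0$ for large $n$. By (3), the incumbent's gain then converges to $G(\bar x-q_I)-W(q_I)$, uniformly over her types and over beliefs about her. For large $n$, all her types strictly prefer the stated announcement. QED

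**Proof of Corollary 2:** If the incumbent is known, Lemmas 1 and 2 give $\alpha=0$ in every equilibrium, so neither announcement is informative.

Suppose she is private. If (T) fails, apply Proposition 1iii. If (T) holds, take $\alpha=0$ and $\beta>0$ so small that $r_I=\bar x-y^-<x_1-b$. Choose $c\in(r_I,x_1-b)$ and $\theta=1/(1+e^{-K(z-c)})$, with $K$ so large that $m_w>r_I$.

By (5), $m_l<r_I$. Since $0<p_I(b)<1$, we can choose $G$ with $G(r_I)=D(p_I(b))$. Then $\Delta_I(0,\beta)=0$, so $(0,\beta)$ is an equilibrium by Proposition 1ii. The incumbent's announcement in it is informative. QED

**Proof of Lemma 3:** We use three standard facts (see Milgrom, 1981, for the last two).

- A rightward translate of a log-concave density dominates it in the likelihood ratio order.
- This order is preserved by Bayesian updating and implies first-order stochastic dominance.
- Under strict MLRP and a nondegenerate prior, the posterior mean is strictly increasing in the signal.

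(i) The density $f_a$ of $\mu$ is log-concave. Given $y$, the difference $z$ has density $f_a(z+y)$. For $y\ge b$ this is dominated by $f_a(z+b)$ in the likelihood ratio order. Hence $E[z\mid s,y]\le M(s)$. Averaging over $y$ given $s$ proves the claim.

(ii) Put $\phi=G-\tfrac12$. This function is odd, strictly increasing, and concave on $[0,\infty)$. Given $y=b$, the density of $z$ is $f_\delta(z)=f_0(z-\delta)$, where $f_0$ is even and log-concave. Let $P_\delta(s)$ be the resulting density or mass function of $s$, and write $M_\delta$ for $M$. By symmetry,

$$P_\delta(-s)=P_{-\delta}(s),\qquad M_\delta(-s)=-M_{-\delta}(s).$$

So $\Phi(\delta)=E\phi(M_\delta(s))$, with $s$ drawn from $P_\delta$, is odd in $\delta$. It suffices to prove that $0<\Phi(\delta)\le\phi(\delta)$ for $\delta>0$.

Fix $\delta>0$ and $s>0$, and put $u=M_\delta(s)$ and $v=M_\delta(-s)$. Strict MLRP gives $u>v$. Likelihood ratio dominance of $f_\delta$ over $f_{-\delta}$ gives $u\ge M_{-\delta}(s)=-v$. Hence $u>0$ and $u\ge|v|$. The same dominance gives $M_\delta(0)\ge0$ if $0\in S$.

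Next,

$$P_\delta(s)-P_\delta(-s)=\int_0^\infty[\ell(s\mid z)-\ell(s\mid -z)]\,[f_\delta(z)-f_\delta(-z)]\,dz>0.$$

The first bracket is positive by strict MLRP and symmetry. The second is nonnegative because $f_0$ is even and unimodal. It does not vanish almost everywhere, because $f_\delta$ has nonzero mean.

Thus, conditional on the outcome being $s$ or $-s$, the probability $p$ of $s$ exceeds $1/2$. Put $w=pu+(1-p)v\in(0,u]$. We claim that

(12) $0<p\phi(u)+(1-p)\phi(v)\le\phi(w)$.

The middle term is at least $(2p-1)\phi(u)>0$. If $v\ge0$, the upper bound follows from concavity. If $v<0$, use the fact that $\phi(r)/r$ is nonincreasing on $(0,\infty)$. Since $|v|\le u$, this gives $\phi(v)\le v\phi(u)/u$. The middle term is then at most $w\phi(u)/u\le\phi(w)$.

Averaging (12) over $|s|$, with the outcome $s=0$ included if present, gives $\Phi(\delta)>0$ and

$$\Phi(\delta)\le E\,\phi\big(E[M_\delta(s)\mid |s|]\big).$$

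The inner conditional expectation is nonnegative and has mean $\delta$. Jensen's inequality on $[0,\infty)$ gives $\Phi(\delta)\le\phi(\delta)$. QED

**Proof of Proposition 3i:** Put $\psi(z)=E[G(m(s))\mid z]$. The gains are given by (2) and (3), with $D(p_C(x))$ replaced by $\int\psi(x-y)\,d\nu(y)$ and $D(p_I(y))$ by $\int\psi(x-y)\,d\mu(x)$. The function $\psi$ is continuous by Scheffé's lemma.

If $\alpha,\beta<1$, strict MLRP makes $m$, and hence $\psi$, strictly increasing. The proof of Lemma 1i therefore applies unchanged. If one candidate always refuses, (R) again implies that the other always accepts. It remains to exclude $(\alpha,\beta)\in(0,1)^2$, where (4) would require $\Delta_C\le0$ and $\Delta_I\le0$.

Suppose $\varepsilon_0\le a-b$. Given $y=b$, the variable $M(s)$ is at least $a-b$ and has mean $x^+-b$. Since $G$ is concave on $[a-b,\infty)$, Lemma 3i and Jensen's inequality give

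$$V\le E[G(M(s))\mid y=b]\le G(x^+-b)<G(r_I).$$

Thus $\Delta_I>0$.

Suppose instead that $\varepsilon_0>a-b$. Exchanging roles in Lemma 3i gives $m(s)\ge E[z\mid s,x=a]$. Given $x=a$, the right side is at most $a-b$ and has mean $a-y^+$. Since $G$ is convex on $(-\infty,a-b]$,

$$U\ge G(a-y^+)>G(r_C).$$

Thus $\Delta_C>0$. Either case is a contradiction. QED

**Proof of Proposition 3ii:** The supports are bounded, since they are symmetric intervals in $[0,\infty)$. Suppose $\beta>0$, so that $\alpha=0$ by part (i).

Let $b$ be the incumbent's cutoff, with $b=y_1$ if $\beta=1$. Then $b>y^N$, and type $b$ weakly prefers to refuse. Therefore

(13) $G(\bar x-y^N)\le E[G(m(s))\mid y=b]\le E[G(M(s))\mid y=b]$.

The second inequality follows from Lemma 3i if $\beta<1$. If $\beta=1$, it is an equality by (R).

Suppose $y^N\le\bar x$. Then $\bar x-y^N\ge0$ and $\bar x-y^N>\bar x-b$. By Lemma 3ii, the last term in (13) is strictly below $G(\bar x-y^N)$, a contradiction. Hence $\bar x<y^N\le\bar y$. The claim for the challenger follows by exchanging roles.

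If $\bar x=\bar y$, the only possible equilibrium is therefore $(0,0)$. At this pair, $b=y_0<\bar x$, and Lemma 3 gives $V\le G(\bar x-y_0)=G(r_I)$. So $\Delta_I(0,0)\ge0$, and likewise $\Delta_C(0,0)\ge0$. Hence $(0,0)$ is an equilibrium. QED

## References

Bagnoli, M. and T. Bergstrom (2005). Log-concave probability and its applications. *Economic Theory* 26, 445–469.

Banks, J. and J. Sobel (1987). Equilibrium selection in signaling games. *Econometrica* 55, 647–661.

Bowles, J. and H. Larreguy (2025). Who debates, who wins? At-scale experimental evidence on the supply of policy information in a Liberian election. *American Political Science Review*.

Casey, K. and R. Glennerster (2024). The incentives to (not) debate in low-information races. Working paper.

Grossman, S. (1981). The informational role of warranties and private disclosure about product quality. *Journal of Law and Economics* 24, 461–483.

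Harbaugh, R. and E. Rasmusen (2018). Coarse grades: Informing the public by withholding information. *American Economic Journal: Microeconomics* 10, 210–235.

Kartik, N., F. X. Lee and W. Suen (2021). Information validates the prior: A theorem on Bayesian updating and applications. *American Economic Review: Insights* 3, 165–182.

Kartik, N., F. Squintani and K. Tinn (2026). Information revelation in constant-sum games: Elections and beyond. arXiv:2406.17084.

Klunover, D. and J. Morgan (2020). A model of presidential debates. arXiv:1907.01362.

Marshall, A. and F. Proschan (1970). Mean life of series and parallel systems. *Journal of Applied Probability* 7, 165–174.

Milgrom, P. (1981). Good news and bad news: Representation theorems and applications. *Bell Journal of Economics* 12, 380–391.
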